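# Learning Bayesian Networks from Data Streams in Optimal Space

Claude

*Autonomous unpublished manuscript*

**Abstract.** A stream of $m$ tuples from $[k]^n$ assigns a log-likelihood to every Bayesian network on $n$ variables. McGregor and Vu [23] approximate this score for a given network of in-degree $d$ in $\tilde O(\varepsilon^{-2}nk^d)$ space, and find a near-optimal tree in $\tilde O(\varepsilon^{-2}n^2k)$ space. We show that the polynomial dependence on $k$ is unnecessary, and we determine the space needed to evaluate and to learn networks over large alphabets. We prove the following.

1. The single-pass space complexity of $(1+\varepsilon)$-approximating the log-likelihood of a given network is $\tilde\Theta(\varepsilon^{-2}n)$. The upper bound holds for every $k$ and $d$.
2. For every constant $d$, the space complexity of finding a $(1+\varepsilon)$-approximate maximum-likelihood network of in-degree $d$ is $\tilde\Theta(\varepsilon^{-2}n^{d+1})$. One pass suffices, and $p$ passes save at most a factor $\tilde O(p)$. For Chow–Liu trees the bound is $\tilde\Theta(\varepsilon^{-2}n^2)$.
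3. For $d\ge2$, even an $n^\gamma$-approximate network requires $n^{(1-\gamma)d-o(1)}$ space in a constant number of passes.

## 1 Introduction

Let $D$ be a stream of $m$ tuples from $[k]^n$, and let $(X_1,\dots,X_n)$ be a uniformly random tuple of $D$. A Bayesian network is a directed acyclic graph $G$ on $[n]$. Fitting its conditional probabilities to $D$ gives a distribution $\mathcal P_G$, whose log-likelihood is

$$\mathcal L(D,G)=\frac1m\sum_{x\in D}\ln \mathcal P_G(x)=-\sum_{j=1}^n H(X_j\mid X_{\mathrm{Pa}(j)}),$$

where $\mathrm{Pa}(j)$ is the set of parents of $j$. The *evaluation* problem is to approximate $\mathcal L(D,G)$ for a given $G$. The *learning* problem is to find a good network among those of in-degree at most $d$. As in [9], such a network is *$\alpha$-approximate* if $|\mathcal L(D,G)|$ is at most $\alpha$ times the minimum over this class. For $d=1$ the minimum is attained by the Chow–Liu tree [5].

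McGregor and Vu [23] introduced the streaming versions of these problems. Their algorithms keep an entropy sketch [3] for each value of each parent set. This takes $\tilde O(\varepsilon^{-2}nk^d)$ space for evaluation and $\tilde O(\varepsilon^{-2}n^2k)$ space for learning a tree. They also prove an $\Omega(k^d)$ lower bound for evaluation, which suggests that large alphabets are the obstacle. However, their hard network has more than $k^d$ nodes. The bound therefore leaves open the case in which sketching matters most, where the conditional probability tables are far larger than the graph.

A simple observation shows that this case behaves differently. A conditional entropy is a difference of two entropies, so it can be estimated additively (compare [15]). Both entropies are at most $|\mathcal L(D,G)|$, so relative accuracy $\varepsilon/n$ in each is enough. This gives $\tilde O(\varepsilon^{-2}n^3)$ space for evaluation and $\tilde O(\varepsilon^{-2}n^{d+3})$ space for learning. The main question is then the dependence on $n$. A learner outputs only $O(n\log n)$ bits. Must it nevertheless spend memory on every candidate parent set of every variable? We show that it must, and that $\tilde\Theta(\varepsilon^{-2})$ bits per candidate are necessary and sufficient.

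Later work has considered related tasks. Kveton et al. [19] sketch individual probabilities $\mathcal P_G(x)$, and Zhang et al. [26] track parameters over a distributed stream, in both cases for a known graph. Cormode et al. [7] prove lower bounds for frequency statistics of a set of columns that is named after the stream ends. Dagan and Shamir [8] bound the product of memory, passes and sample size needed to detect a weak correlation in i.i.d. data. The memory bound they obtain decreases as the stream gets longer.

### 1.1 Our Results

1. *Evaluating a Network.* We give a single-pass $(1+\varepsilon)$-approximation of $\mathcal L(D,G)$ in $\tilde O(\varepsilon^{-2}n)$ space for every network (Theorem 1). This is optimal up to logarithmic factors, even for a star (Theorem 5).

2. *Learning a Network.* Our main result is a tight bound for learning. A single-pass sketch of size $\tilde O(\varepsilon^{-2}n^{d+1})$ approximates the log-likelihood of all networks of in-degree at most $d$ simultaneously (Theorem 2). Conversely, a $p$-pass algorithm needs $\Omega(\varepsilon^{-2}n^{d+1}/p)$ space just to output one near-optimal network, even when $k$ and $m$ are polynomial in $n$ (Theorem 4). The difficulty is that the $n^{d+1}$ candidates share only $n$ columns of data. We construct data on which the candidates have bounded independence, and show that a protocol cannot exploit the remaining dependence.

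3. *Trade-offs for Learning.* Allowing a crude approximation does not make learning cheap. For $d\ge2$, we derive a lower bound of $n^{(1-\gamma)d-o(1)}/p$ for approximation factor $n^\gamma$, on streams with $\log k,\log m=n^{o(1)}$ (Theorem 6).

Our lower bounds use alphabets that grow with $n$, and we do not claim tightness for small $k$.

### 1.2 Notation

Space is measured in bits, and $\tilde O$ hides factors polylogarithmic in $n,k,m,1/\varepsilon,1/\delta$. Except in Theorem 1, $d$ is a constant. Our algorithms need only an upper bound on $m$. Our lower bounds apply to algorithms that succeed with probability $2/3$.

We call tuples *rows* and variables *columns*, and write $S+j$ for $S\cup\{j\}$. An *$S$-cell* is a maximal set of stream positions whose rows agree on the columns $S$. With $\Phi(x)=x\ln x$, define the *costs*

$$C(j\mid S):=mH(X_j\mid X_S)=\sum_{S\text{-cells }c}\Phi(|c|)-\sum_{(S+j)\text{-cells }c}\Phi(|c|)$$

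and $C(G):=\sum_jC(j\mid \mathrm{Pa}(j))=m|\mathcal L(D,G)|$. Let $\mathrm{OPT}$ be the least cost of a network of in-degree at most $d$.

The cost of a string is its length times its empirical entropy. Thus $C(j\mid S)$ is the sum, over the $S$-cells, of the cost of column $j$ in the cell. Inserting or changing one symbol changes a cost by $O(\log m)$. We use three further facts.

- **(F1)** If a stream is split into parts, then $C(j\mid S)$ is at least the sum of its values on the parts. The same holds for $mH(X_1,\dots,X_n)$. This is because conditioning on the part cannot increase entropy.
- **(F2)** $C(G)\ge mH(X_1,\dots,X_n)$, by the chain rule in a topological order.
- **(F3)** A string of $s$ pairwise independent uniform signs has expected cost at least $s\ln2-1$. Indeed, a sign with mean $u$ has entropy at least $\ln 2-u^2$, and the empirical mean has second moment $1/s$.

We also use two standard tail bounds. If $Z$ is a sum of independent variables in $[0,\Lambda]$ and $\mathbb EZ\le\nu$, then for $0<\varepsilon\le1$,

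$$\mathbb P(|Z-\mathbb EZ|>\varepsilon\nu)\le2\exp(-\varepsilon^2\nu/(3\Lambda)).\tag{1}$$

McDiarmid's inequality [22] concerns a function of $t$ independent variables, each of which can change it by at most $c$. It deviates from its mean by more than $x$ with probability at most $2\exp(-2x^2/(tc^2))$.

## 2 Algorithms for Estimating and Maximizing $\mathcal L(D,G)$

Sampling rows works poorly when almost all rows are identical. We first remove this case by using the Boyer–Moore majority algorithm [2] to reorder the stream. Reordering changes no cost.

**Lemma 1.** *Using $O(n\log k+\log m)$ space, the stream can be reordered online into $m_0$ early rows followed by $m-m_0$ identical rows, so that $C(G)\ge m_0\ln2$ for every $G$.*

*Proof.* Keep a buffer holding one row and a multiplicity. If the buffer is empty or the new row equals the buffered row, add the new row to the buffer. Otherwise output the new row and one buffered copy. When the input ends, output the rest of the buffer. The early rows are those output before this last step. They form $m_0/2$ pairs of distinct rows, and each pair has joint entropy $\ln2$. Now apply (F1) and (F2). ∎

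For the rest of this section we work with the reordered stream. If $m_0=0$ then all costs vanish, so assume $m_0>0$.

Next we divide the cost among the rows, using the suffix counts of Alon et al. [1] and Chakrabarti et al. [3]. For $t\le\tau$, let $r_t^\tau(A)$ be the number of rows in positions $t+1,\dots,\tau$ that agree with row $t$ on the columns $A$. Define

$$\ell_t^\tau(j\mid S)=\int_0^1\ln\frac{r_t^\tau(S)+u}{r_t^\tau(S+j)+u}\,du .$$

**Lemma 2.** *We have $0\le\ell_t^\tau(j\mid S)\le1+\ln m$, and $\ell_t^\tau(j\mid S)=0$ for $t>m_0$. Moreover $\sum_{t\le\tau}\ell_t^\tau(j\mid S)\le C(j\mid S)$, with equality for $\tau=m$.*

*Proof.* The ratio in the integral lies in $[1,m/u]$, and it equals $1$ for $t>m_0$. Within an $A$-cell of size $f$ of the first $\tau$ rows, $r_t^\tau(A)$ takes each of the values $0,\dots,f-1$ once. So the integrals $\int_0^1\ln(r_t^\tau(A)+u)\,du$ sum to $\Phi(f)-f$ over the cell. Subtracting the total for $A=S+j$ from the total for $A=S$ gives the cost on the first $\tau$ rows. Apply (F1). ∎

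### 2.1 Evaluation using $\tilde O(\varepsilon^{-2}n)$ Space

**Theorem 1.** *For every network $G$, given as read-only input, a single-pass algorithm computes $(1\pm\varepsilon)\mathcal L(D,G)$ with probability at least $1-\delta$ in space*
$$O\big(\varepsilon^{-2}n\log m\,\log(nm/\delta)\log(1/\delta)+n\log k\big).$$

*Proof.* Let $s=\Theta(\varepsilon^{-2}\log m\log(1/\delta))$. For each column $j$, independently, draw $s$ independent uniform early positions $t$ by reservoir sampling, and compute $\ell_t^m(j\mid\mathrm{Pa}(j))$ for each. Let $Z$ be the sum of all $ns$ values. By Lemmas 1 and 2, the terms lie in $[0,1+\ln m]$ and
$$\mathbb EZ=sC(G)/m_0\ge s\ln2.$$
By (1), $m_0Z/s=(1\pm\varepsilon)C(G)$ with probability at least $1-\delta/2$.

Each sample needs two counters, and fingerprints of its row restricted to $\mathrm{Pa}(j)$ and to $\mathrm{Pa}(j)+j$. One universal hash function with $O(\log(nm/\delta))$ output bits separates all $O(nm^2)$ relevant pairs of distinct restrictions with probability at least $1-\delta/2$. Its description takes $O(n\log k+\log(nm/\delta))$ bits. ∎

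### 2.2 Learning using $\tilde O(\varepsilon^{-2}n^{d+1})$ Space

There are $2^{\Theta(n\log n)}$ networks. A union bound over them would multiply the number of samples for each pair $(j,S)$ by about $n$. We do take that many samples, but arrange that almost all of them need no memory specific to $j$.

**Theorem 2.** *A single-pass algorithm using $\tilde O(\varepsilon^{-2}n^{d+1})$ space computes numbers $\hat C(j\mid S)$ such that, with probability at least $1-\delta$, every network $G$ of in-degree at most $d$ satisfies*
$$\sum_j\hat C(j\mid\mathrm{Pa}(j))=(1\pm\varepsilon)C(G).$$
*In particular, a $(1+\varepsilon)$-approximate network can be found in this space.*

We run one copy of the algorithm for each power of two $M\le2m$. At the end we use the copy with $m_0\le M<2m_0$, so only this copy needs an error analysis.

The basic estimator uses minima of exponential variables, as in Cohen's size estimator [6]. A *probe* picks $t\in[M]$ and $U\in(0,1)$ uniformly. It gives row $t$ an exponential *clock* of rate $U$, and gives each later row an independent clock of rate $1$. Let $W^\tau(A)$ be the least clock among the rows in positions $t,\dots,\tau$ that agree with row $t$ on $A$. For a pair $(j,S)$, put

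$$Z^\tau=\ln\frac{W^\tau(S+j)}{W^\tau(S)}\ge0,\qquad \mu=\frac{C(j\mid S)}M,$$

with $Z^\tau=0$ if $t>\tau$.

**Lemma 3.** *We have $\mathbb EZ^m=\mu$ and $\mathbb P(Z^m>z)\le2\sqrt m\,e^{-z/2}$ for $z\ge0$. At every time $\tau$, $\mathbb P(Z^\tau>0)\le\mu$.*

*Proof.* Fix $t\le\tau$ and $U$. Then $W^\tau(S+j)$ is exponential with rate $\alpha=r_t^\tau(S+j)+U$. The least of the other clocks in the $S$-cell is an independent exponential with rate $\beta=r_t^\tau(S)-r_t^\tau(S+j)$. Hence for $z\ge0$,

$$\mathbb P(Z^\tau>z\mid t,U)=\frac{\beta}{\beta+\alpha e^z}\le\sqrt{m/U}\,e^{-z/2}.$$

The tail bound follows from $\mathbb EU^{-1/2}=2$. Integrating the exact expression over $z$ gives

$$\mathbb E[Z^\tau\mid t,U]=\ln(1+\beta/\alpha)\ge\frac\beta{\alpha+\beta}=\mathbb P(Z^\tau>0\mid t,U).$$

The average of $\ln(1+\beta/\alpha)$ over $U$ is $\ell_t^\tau(j\mid S)$. Average over $t$ and apply Lemma 2. ∎

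Set $\eta=\varepsilon/n$, $\Lambda=2\ln(4\sqrt m/\eta)$ and $b=c\,\varepsilon^{-2}\Lambda\ln(nm/(\varepsilon\delta))$, where $c$ is a large constant depending on $d$. The algorithm is as follows.

1. For each power of two $s\le2nb$, run $s$ independent probes, which form *level $s$*. Each probe stores its row and the current value $W(S)$ for every $|S|\le d$.
2. For each pair $(j,S)$ and each level, keep a list of the probes with $W(S+j)\ne W(S)$, together with their values $W(S+j)$. If a list ever has more than $4b$ entries, discard it permanently.
3. At the end, for each $(j,S)$, take the largest level $s$ whose list survives. Set $\hat C(j\mid S)=\frac Ms\sum\min(Z^m,\Lambda)$, summing over the probes of that level.

*Proof of Theorem 2.* The lists can be updated when a row arrives, because the old value of $W(S+j)$ is either listed or equal to the old value of $W(S)$.

Clocks are stored rounded down to a power of $e^\eta$. Rounding commutes with minima, changes $Z^\tau$ by at most $\eta$, and never turns a zero value of $Z^\tau$ into a nonzero one. With probability at least $1-\delta/2$, all clocks and their reciprocals are at most $\mathrm{poly}(n,m,1/\varepsilon,1/\delta)$, and otherwise the algorithm gives up. So a clock takes $\tilde O(1)$ bits. Step 1 has $O(nb)$ probes of $\tilde O(n^d)$ bits each. Step 2 has $\tilde O(n^{d+1})$ lists of $\tilde O(b)$ bits each. This proves the space bound.

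Fix $(j,S)$, and let $s^*$ be the least power of two with $s^*(\mu+1/n)\ge b$. Then $s^*\le2nb$. Also $s^*\mu\le2b$, by minimality if $s^*>1$ and because $\mu\le1+\ln m$ if $s^*=1$.

By Lemma 3, the length of the list at level $s^*$ is at any time a sum of independent indicators with mean at most $2b$. By (1), this list survives with probability at least $1-2me^{-2b/3}$.

At each level $s\ge s^*$, consider the average of the unrounded values $\min(Z^m,\Lambda)$, which is defined whether or not the list survives. By (1), it is within $\varepsilon(\mu+1/n)$ of its mean, except with probability $2\exp(-\varepsilon^2b/(3\Lambda))$. By Lemma 3, truncation at $\Lambda$ changes the mean by at most $4\sqrt m\,e^{-\Lambda/2}=\eta$.

A union bound over pairs and levels shows that, with probability at least $1-\delta$, every $(j,S)$ satisfies

$$|\hat C(j\mid S)-C(j\mid S)|\le M\big(\varepsilon(\mu+1/n)+2\eta\big)\le\varepsilon C(j\mid S)+6\varepsilon m_0/n.$$

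For any network the total error is then at most $\varepsilon C(G)+6\varepsilon m_0\le10\varepsilon C(G)$, by Lemma 1. Rescale $\varepsilon$ and output a network of least estimated cost. ∎

For $d=1$ the last step is an optimum branching problem, which takes polynomial time [10]. For $d\ge2$ we use exhaustive search, which takes exponential time but only $\tilde O(n)$ additional space. The same sketch lets us minimize over any subclass, such as polytrees, or add a known nonnegative penalty, such as that of BIC.

## 3 Lower Bounds for Estimating and Maximizing $\mathcal L(D,G)$

We first prove a communication lower bound for finding one correlated block among many blocks of bounded independence. We then realize the blocks as candidate parent sets.

### 3.1 Finding a Correlated Block

Let $a$ be uniform on a finite set $\Omega$. An *$L$-independent block system* consists of maps $z_i:\Omega\to\{\pm1\}^{E_i}$, for $i\in[N]$, with two properties. Each block $z_i(a)$ is uniform. Any collection of at most $L$ of the signs $z_{i,e}(a)$, taken from any blocks, is independent.

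In the problem $\mathrm{BLOCK}_\theta$, an index $i\in[N]$ and a sign $\sigma$ are drawn uniformly and kept hidden. Alice and Bob receive $a$ and $b$, where $(a,b)$ has density

$$\prod_{e\in E_i}\big(1+\sigma\theta\,z_{i,e}(a)\,z_{i,e}(b)\big)\tag2$$

with respect to the uniform distribution on $\Omega^2$. They may use public coins and any number of rounds. The transcript and the coins must determine a list of at most $N/40$ indices, and the protocol succeeds if the list contains $i$.

**Theorem 3.** *Let $0<\theta\le1/32$ and $L\ge N^3/\theta^2$. Any protocol for $\mathrm{BLOCK}_\theta$ with success probability at least $1/10$ communicates at least $N/(20000\,\theta^2)-6$ bits.*

To *smooth* a random sign vector is to flip each coordinate independently with probability $1/4$. Densities on the cube are taken with respect to the uniform distribution, and $\mathrm{Ent}(f)=\mathbb E[f\ln f]$.

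The first lemma says that smoothed blocks share information almost as if they were independent. It is an entropy form of the principle, due to Haramaty, Lee and Viola [14], that bounded independence plus noise fools products.

**Lemma 4.** *Let $K\ge1$ be an integer with $6KN^2\le L$, and let $A\subseteq\Omega$ have measure at least $e^{-K}$. Let $f_i$ be the density of the smoothing of $z_i(a)$, conditioned on $a\in A$. Then $\sum_i\mathrm{Ent}(f_i)\le K+1$.*

*Proof.* Smooth the blocks independently to obtain $\tilde z_1,\dots,\tilde z_N$, and put $g_i(z_i)=\mathbb E[f_i(\tilde z_i)\mid z_i]$. By Jensen's inequality,

$$\sum_i\mathrm{Ent}(f_i)=\mathbb E\Big[\ln\prod_if_i(\tilde z_i)\,\Big|\,a\in A\Big]\le K+\ln\mathbb E\prod_ig_i(z_i).$$

It suffices to show that the last expectation is at most $2$.

We have $0\le f_i,g_i\le e^K$. The Fourier coefficients of $g_i$ of degree $t$ are $2^{-t}$ times those of $f_i$. Let $h_i$ be the part of $g_i$ of degree at most $\ell=3KN$. Then
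$$\mathbb Eh_i=1,\qquad \|h_i\|_2\le e^K,\qquad \|g_i-h_i\|_2\le2^{-\ell}e^K.$$

Polynomials of degree at most $2\ell N\le L$ have the same expectation as under full independence. Hence $\mathbb E\prod_ih_i=1$ and $\|\prod_{t<i}h_t\|_2=\prod_{t<i}\|h_t\|_2$. Write

$$\prod_ig_i-\prod_ih_i=\sum_i\Big(\prod_{t<i}h_t\Big)(g_i-h_i)\Big(\prod_{t>i}g_t\Big).$$

In each term, bound the last factor pointwise and apply Cauchy–Schwarz to the other two. The expectation of the sum is at most $Ne^{KN}2^{-\ell}=N(e/8)^{KN}\le1$. ∎

The second lemma supplies the factor $\theta^{-2}$. It is a dimension-free counterpart, for smoothed distributions, of the correlation inequality of Chakrabarti and Regev [4], from whom we also take the random sign $\sigma$. Related results are the $\theta^{-2}$ bound for estimating a single correlation [13] and improved Gaussian reverse hypercontractivity for even functions [24]. Our proof uses a coordinate-by-coordinate coupling in the style of Marton [21].

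**Lemma 5.** *Let $f,g$ be densities of smoothed distributions on $\{\pm1\}^B$, and suppose that each coordinate has mean zero under $g$. For $0\le\rho\le1/8$ and independent $x\sim f$, $y\sim g$,*
$$\mathbb E\prod_{i=1}^B(1+\rho x_iy_i)\ge\exp\big(-14\rho^2(\mathrm{Ent}(f)+\mathrm{Ent}(g))\big).$$

*Proof.* Let $u_i=\mathbb E_f[x_i\mid x_{<i}]$ and $v_i=\mathbb E_g[y_i\mid y_{<i}]$. Smoothing implies $|u_i|,|v_i|\le1/2$. For $s,t\in\{\pm1\}$ define

$$q_i(s,t)=\tfrac14(1+u_is)(1+v_it)(1+\rho st),\qquad \pi_i(s,t)=\tfrac14\big((1+u_is)(1+v_it)+\rho st\big).$$

The quantity to be bounded is $Q=\sum_{x,y}\prod_iq_i(x_i,y_i)$. Each $\pi_i$ is a positive probability distribution. Drawing $(x_i,y_i)\sim\pi_i$ for $i=1,\dots,B$ in turn gives a coupling $\pi$ of $f$ and $g$. By Jensen's inequality,

$$\ln Q\ge\sum_i\mathbb E_\pi\sum_{s,t}\pi_i(s,t)\ln\frac{q_i(s,t)}{\pi_i(s,t)}.$$

Put $\Delta_i=q_i-\pi_i=\frac\rho4st(u_is+v_it+u_iv_ist)$. From $\ln z\ge1-1/z$ we get $\pi_i\ln(q_i/\pi_i)\ge\Delta_i-\Delta_i^2/q_i$. Moreover $q_i\ge7/128$, and

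$$\sum_{s,t}\Delta_i=\rho u_iv_i,\qquad\sum_{s,t}\Delta_i^2=\tfrac{\rho^2}4(u_i^2+v_i^2+u_i^2v_i^2)\le\tfrac9{32}\rho^2(u_i^2+v_i^2).$$

Therefore

$$\ln Q\ge\sum_i\mathbb E_\pi\big[\rho u_iv_i-6\rho^2(u_i^2+v_i^2)\big].\tag3$$

We show that the first term is also of order $\rho^2$. Any functions $F(x)$ and $F'(y)$ have martingale expansions

$$F-\mathbb EF=\sum_l\alpha_l(x_{<l})(x_l-u_l),\qquad F'-\mathbb EF'=\sum_l\alpha'_l(y_{<l})(y_l-v_l).$$

Under $\pi$, given $(x_{<l},y_{<l})$, the increments $x_l-u_l$ and $y_l-v_l$ have mean zero, variances at least $3/4$, and covariance $\rho$. By Cauchy–Schwarz,

$$|\mathrm{Cov}_\pi(F,F')|=\rho\,\Big|\sum_l\mathbb E_\pi[\alpha_l\alpha_l']\Big|\le\tfrac43\rho\sqrt{\mathrm{Var}\,F\cdot\mathrm{Var}\,F'}.$$

Take $F=u_i$ and $F'=v_i$. Since $\mathbb Ev_i=\mathbb Ey_i=0$, we obtain $|\mathbb E_\pi[u_iv_i]|\le\frac23\rho\,\mathbb E[u_i^2+v_i^2]$. Now (3) gives $\ln Q\ge-7\rho^2\sum_i\mathbb E[u_i^2+v_i^2]$. The chain rule and Pinsker's inequality give $\sum_i\mathbb Eu_i^2\le2\,\mathrm{Ent}(f)$ and $\sum_i\mathbb Ev_i^2\le2\,\mathrm{Ent}(g)$. ∎

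*Proof of Theorem 3.* By fixing the coins, we may assume that the protocol is deterministic. Suppose that it uses $c$ bits, where $c+6\le N/(20000\theta^2)$. Put $K=c+5$ and $\rho=4\theta$, and note that $6KN^2\le L$.

The protocol partitions $\Omega^2$ into at most $2^c$ rectangles, each with a fixed list. Let $\nu_0$ be the uniform measure, and let $\nu_i$ be the input distribution given the index $i$. Call a rectangle *large* if its $\nu_0$-measure is at least $e^{-K}$. The large rectangles have total $\nu_0$-measure at least $1-e^{-5}>0.99$.

Fix a large rectangle $A\times B$. Both of its sides have measure at least $e^{-K}$. Let $f_i$ be the density of the smoothing of $z_i(a)$ for uniform $a\in A$. Let $g_i$ be that of $\sigma z_i(b)$ for uniform $b\in B$ and uniform $\sigma$. By convexity, the random sign cannot increase $\mathrm{Ent}$. So Lemma 4 gives
$$\sum_i\big(\mathrm{Ent}(f_i)+\mathrm{Ent}(g_i)\big)\le2(K+1).$$

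Smoothing multiplies the conditional mean of each sign by $1/2$. Hence (2) and Lemma 5 give

$$\frac{\nu_i(A\times B)}{\nu_0(A\times B)}=\mathbb E_{x\sim f_i,\,y\sim g_i}\prod_{e\in E_i}(1+\rho x_ey_e)\ge1-14\rho^2\big(\mathrm{Ent}(f_i)+\mathrm{Ent}(g_i)\big).$$

The sum of this ratio over the indices outside the list of the rectangle is at least
$$\tfrac{39}{40}N-448\,\theta^2(K+1)\ge0.95N.$$
Multiply by $\nu_0(A\times B)/N$ and sum over the large rectangles. The failure probability is at least $0.99\cdot0.95>0.9$, a contradiction. ∎

### 3.2 Learning requires $\Omega(\varepsilon^{-2}n^{d+1})$ Space

**Theorem 4.** *For every constant $d\ge1$ there is an $\varepsilon_d>0$ such that the following holds for all large $n$ and all $1/n\le\varepsilon\le\varepsilon_d$. Any $p$-pass algorithm that outputs a $(1+\varepsilon)$-approximate network of in-degree at most $d$ uses $\Omega(\varepsilon^{-2}n^{d+1}/p)$ space. This holds for streams with $k,m=\mathrm{poly}(n)$.*

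The stream will have $h$ *table columns*, which are fixed in advance, and $2w$ binary *label columns*. The parameters are

$$w=\lfloor n/3\rfloor,\quad h=n-2w,\quad r=2d+2,\quad L=n^{3d+5},\quad k=n^{(6d+12)(2d+1)},\quad M=k^d.$$

Each $d$-set of table columns partitions the rows into cells, and the parities of a label column on these cells will form a block. Parities on hypermatchings were used for streaming lower bounds by Verbin and Yu [25]. Small families of matchings without short cycles were used by Gavinsky and Pudlák [11].

Let $\Psi(s)$ be the expected cost of a string of $2s$ independent uniform signs, and let $\beta=1/(3\cdot r!)$.

**Lemma 6.** *There are a table $T\in[k]^{M\times h}$ and a number $\lambda\le(2-1/e)\ln2$ with the following properties.*

*(a) There is no nonempty set $R$ of at most $rL$ rows such that each row of $R$ has $d+1$ columns in which its value occurs at least $r$ times within $R$.*

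*(b) For every $d$-set $S$ of columns, at least $\beta M$ of the $S$-cells have size exactly $r$, and*
$$\sum_{S\text{-cells }c}\Phi(|c|)\le2M,\qquad\Big|\sum_{S\text{-cells }c}\Psi(|c|)-\lambda M\Big|\le M^{2/3}.$$

*Proof.* Choose the entries independently and uniformly.

For (a), restrict the table to a set $R$ of $v\le rL$ rows. Call an entry a *repeat* if it equals an earlier entry of its column in this restriction. If $R$ violates (a), then at least $(d+1)v$ entries lie in groups of at least $r$ equal entries of a column. So there are at least $(1-1/r)(d+1)v=(d+\frac12)v$ repeats. Given the earlier entries, each of the $hv$ entries is a repeat with probability at most $v/k$. Thus some set of size $v$ violates (a) with probability at most

$$M^v\big(hv^2/k\big)^{(d+1/2)v}=\big((hv^2)^{d+1/2}k^{-1/2}\big)^v\le(r^2/n)^{(d+1/2)v}.$$

These bounds sum to $o(1)$.

For (b), each of the $M$ possible values on $S$ occurs $\mathrm{Bin}(M,1/M)$ times. The expected number of cells of size $r$ is $(1+o(1))M/(e\cdot r!)$. Since $\Phi(s)\le s(s-1)$, we have $\mathbb E\sum_c\Phi(|c|)\le M$.

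Define $\lambda$ by $\lambda M=\mathbb E\sum_c\Psi(|c|)$. We have $\Psi(s)\le2s\ln2$ and $\Psi(1)=\ln2$, and the expected number of singleton cells is at least $M/e$. Hence $\lambda\le(2-1/e)\ln2$.

Changing one row changes each of the three statistics by $O(\log M)$. By McDiarmid's inequality, a deviation of $M^{2/3}$ has probability $\exp(-\Omega(M^{1/3}/\log^2M))$. Take a union bound over $S$. ∎

Fix this table, and call an $S$-cell of size $r$ *active*. Property (a) has two consequences.

- **(A1)** If $S\ne S'$ are $d$-sets, no active $S$-cell lies inside an $S'$-cell. Otherwise its $r$ rows would agree on $d+1$ columns.
- **(A2)** Any nonempty family of at most $L$ pairs $(S,c)$, with $c$ an active $S$-cell, covers some row exactly once. Otherwise each covered row would lie in cells of the family for two different sets $S$, and the covered rows would violate (a).

The stream consists of two copies of $T$, one after the other, so $m=2M$. We append the label columns, each a vector in $\{\pm1\}^{2M}$. For an active cell $c$, let $\chi_c$ be the product of the $2r$ labels of a column in the two copies of $c$. A label column is *null* if it is uniform. It is *planted at $S$* if it has density $\prod_c(1+\theta\chi_c)$, where $c$ ranges over the active $S$-cells.

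Planting lowers the expected cost in each of these cells. A string of $2r$ signs with $u$ negative entries has cost $\Phi(2r)-\Phi(u)-\Phi(2r-u)$. Reweighting the uniform distribution by $1+\theta\chi_c$ therefore lowers its expected cost by $\theta\kappa$, where

$$\kappa=2^{1-2r}\sum_{u=0}^{2r}(-1)^u\binom{2r}u\Phi(u).$$

The sum is a finite difference of order $2r$. By the mean value theorem for finite differences, it equals $\Phi^{(2r)}(\xi)=(2r-2)!/\xi^{2r-1}$ for some $\xi\in(0,2r)$. So $\kappa>0$. We set

$$\Gamma=\max\Big\{1,\frac{16(5+2d^2)}{\kappa\beta}\Big\},\qquad\theta=\Gamma\varepsilon,\qquad\varepsilon_d=\frac1{32\Gamma}.$$

**Lemma 7.** *Suppose that the label columns are independent, and that each is null or planted at some set. With probability $1-o(1)$, every $(1+\varepsilon)$-approximate network has at most $w/2$ planted columns whose parent set differs from their planted set.*

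*Proof.* We bound the costs of the two kinds of columns and then use an exchange argument.

*Label columns.* Fix a label column $j$ and a set $P$ of at most $d$ other columns, and condition on all columns except $j$. Any set of labels of $j$ is uniform unless it contains both copies of an entire active cell of the planted set. In particular, the labels are pairwise independent. There are three cases.

- If $j$ is planted at $P$, then $\mathbb E\,C(j\mid P)\le\lambda M+M^{2/3}-\theta\kappa\beta M$, by Lemma 6(b).
- If $P$ is any other $d$-set of table columns, then by (A1) the labels within each $P$-cell are uniform. Hence $\mathbb E\,C(j\mid P)\ge\lambda M-M^{2/3}$.
- Otherwise $P$ contains at most $d-1$ table columns, so there are at most $2^dM/k$ $P$-cells. By (F3), $\mathbb E\,C(j\mid P)\ge2M\ln2-2^dM/k\ge\lambda M$.

The labels of $j$ split into independent groups of size at most $2r$, and each group affects the cost by $O(\log M)$. By McDiarmid's inequality, with probability $1-o(1)$ all $O(n^{d+1})$ of these costs are within $M^{2/3}$ of their conditional means. Since $\theta\ge1/n$, replacing any other parent set of a planted column by its planted set then saves at least

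$$\theta\kappa\beta M-4M^{2/3}\ge\theta\kappa\beta M/2.\tag4$$

*Table columns.* A table column $i$ with $d$ table parents costs at most $\sum_c2|c|\ln|c|\le4M$, by Lemma 6(b). Suppose instead that its parent set $P$ contains a label column. Extend the table columns of $P$ to a set $P'$ of exactly $d-1$ table columns other than $i$. Lemma 6(b) gives $H(X_{P'+i})\ge\ln M-2$, so

$$H(X_i\mid X_P)\ge H(X_{P'+i})-H(X_{P'})-d\ln2\ge\ln k-2-d\ge2.$$

In this case the cost is at least $4M$.

Now make $d$ table columns the parents of all other table columns, and give the label columns no parents. This network shows that $\mathrm{OPT}\le2Md\ln k+4Mn\le5Mn$.

*Exchange.* Let $G$ be $(1+\varepsilon)$-approximate, and let $q$ be the number of planted columns whose parent set in $G$ is not their planted set. Fix a topological order of $G$, and modify $G$ as follows.

1. Delete all label parents of the first $d$ table columns in the order. The cost rises by at most $2Md^2\ln2$.
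2. If a later table column has a label parent, replace its parent set by the first $d$ table columns. By the bounds above, the cost does not rise.
3. Give each planted column its planted set as its parent set. By (4), the cost falls by at least $q\theta\kappa\beta M/2$.

The result has in-degree at most $d$. It is acyclic, because no edge goes from a label column to a table column, and edges within each kind respect the old order. Its cost is at least $\mathrm{OPT}$, and so

$$q\theta\kappa\beta M/2\le\varepsilon\,\mathrm{OPT}+2Md^2\le(5+2d^2)\varepsilon Mn,$$

where we used $\varepsilon\ge1/n$. By the choice of $\theta$, we get $q\le n/8\le w/2$. ∎

*Proof of Theorem 4.* Let $\Omega=\{\pm1\}^{M\times w}$. For $j\in[w]$ and a $d$-set $S$ of table columns, let the block $z_{(j,S)}(a)$ consist of the products $\prod_{t\in c}a_{t,j}$ over the active $S$-cells $c$. There are $N=w\binom hd=\Theta(n^{d+1})$ blocks.

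Each block is uniform because its cells are disjoint. By (A2), any product of between $1$ and $L$ distinct coordinates is a nonconstant monomial in $a$, and so has mean zero. Hence the system is $L$-independent. Since $L\ge N^3/\theta^2$ and $\theta\le1/32$, Theorem 3 applies.

Given an input $(a,b)$ to $\mathrm{BLOCK}_\theta$, the players form $w$ *input columns*. Alice labels the first copy of $T$ with $a$, and Bob labels the second copy with $b$. Using public coins, they generate $w$ further label columns, each planted at an independent uniform $d$-set, and randomly permute all $2w$ label columns.

They simulate the streaming algorithm by exchanging its memory $2p-1$ times. Bob then sends the output network, using $O(n\log n)$ bits. The list consists of the pairs $(j,\mathrm{Pa}(j))$ for which $j$ is an input column and $\mathrm{Pa}(j)$ is a $d$-set of table columns. It has at most $w\le N/40$ entries.

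Condition on $\sigma=+1$. Then one input column is planted at a uniform $d$-set, and the other input columns are null. Given all the planted sets and their positions, the label columns are independent. By Lemma 7, with probability at least $2/3-o(1)$ the output has the correct parent set for at least half of the $w+1$ planted columns.

The planted columns are identically distributed and were randomly permuted. So, given the stream, the planted sets with their positions, and the output, the planted input column is uniform among them. The protocol therefore succeeds with probability at least
$$\tfrac12\cdot\big(\tfrac23-o(1)\big)\cdot\tfrac12>\tfrac1{10}.$$
If the algorithm uses $s$ bits of space, Theorem 3 gives $2ps+O(n\log n)=\Omega(\varepsilon^{-2}n^{d+1})$. ∎

### 3.3 Evaluation requires $\tilde\Omega(\varepsilon^{-2}n)$ Space

We combine the repeated-leaf network of [23] with the reduction from INDEX to Hamming distance of Jayram et al. [16]. In INDEX, Alice holds $N$ bits and sends one message to Bob, who must recover a bit whose position only he knows. Any constant advantage requires $\Omega(N)$ bits, even with public coins [18].

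**Theorem 5.** *There is a constant $\varepsilon_0>0$ such that, for $1/n\le\varepsilon\le\varepsilon_0$, any single-pass algorithm that computes $(1\pm\varepsilon)\mathcal L(D,G)$ for the star on $n$ nodes uses $\Omega(\varepsilon^{-2}n/\log n)$ space. This holds for streams with $k,m=\mathrm{poly}(n)$.*

*Proof.* Let $q$ be odd, $t=1600q$ and $w=\lceil n/\ln n\rceil$. Alice holds $u_1,\dots,u_w\in\{\pm1\}^q$, and Bob wants $u_{i,l}$. They publicly draw uniform vectors $g_1,\dots,g_t\in\{\pm1\}^q$.

For each $(i',s)\in[w]\times[t]$, Alice generates a row with root value $(i',s)$ and all leaves equal to $\mathrm{sign}\langle u_{i'},g_s\rangle$. For each $s\in[t]$, Bob generates a row with root value $(i,s)$ and all leaves equal to $g_{s,l}$. Let $\Delta$ be the number of $s$ for which the two rows with root value $(i,s)$ differ. Then

$$C(G)=C_0+2(n-1)\Delta\ln2,$$

where the root cost $C_0\le(w+1)t\ln(wt)$ does not depend on the inputs.

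The indicators counted by $\Delta$ are independent with mean $\frac12-u_{i,l}\zeta$, where
$$\zeta=2^{-q}\binom{q-1}{(q-1)/2}\ge\frac1{4\sqrt q}.$$
So $\mathbb E\Delta$ is at distance at least $10\sqrt t$ from $t/2$, on the side determined by $u_{i,l}$. By Chebyshev's inequality, $|\Delta-\mathbb E\Delta|\le5\sqrt t$ with probability at least $0.99$.

Take $q=\Theta(\varepsilon^{-2})$ with a small enough constant. Then $C(G)=O(nt)$, and a $(1\pm\varepsilon)$-estimate determines $\Delta$ to within $O(\varepsilon t)\le4\sqrt t$. This solves INDEX on $wq$ bits with probability at least $0.65$. ∎

## 4 Space-Accuracy Trade-offs in Structure Learning

The empty graph is always $n$-approximate, by (F2). We show that any polynomial improvement on this factor needs space $n^{\Omega(d)}$.

**Theorem 6.** *Fix $d\ge2$ and $0<\gamma<1$. Any $p$-pass algorithm that outputs an $n^\gamma$-approximate network of in-degree at most $d$ uses at least $n^{(1-\gamma)d-o(1)}/p$ space. This holds for streams with $\log k,\log m=n^{o(1)}$.*

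In particular, if $c<d$, no constant-pass algorithm with space $n^c\,\mathrm{polylog}(k,m)$ achieves even an $n^{o(1)}$-approximation.

We use the following theorem of Liu, Vaikuntanathan and Wee [20] on conditional disclosure of secrets. Let $d$ be constant and $F\subseteq[q]^d$. Suppose that $d$ parties share a secret bit and a random string, and that party $l$ has an input $i_l\in[q]$. There is a protocol in which each party sends a single message of $q^{o(1)}$ bits, with the following property for each fixed input. If $(i_1,\dots,i_d)\in F$, the messages determine the secret. Otherwise their joint distribution does not depend on the secret.

*Proof of Theorem 6.* For $F\subseteq[q]^d$ we define a random row as follows.

1. Draw independent uniform strings $s_0,\dots,s_d$ of $O(\log n)$ bits, and let $s=s_0\oplus\dots\oplus s_d$.
2. Use $s$ as the seed of $n-dq$ uniform, $(d+1)$-wise independent signs. These are the label columns.
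3. For $(l,i)\in[d]\times[q]$, let column $(l,i)$ hold $s_l$ together with the messages of party $l$ on input $i$, one for each bit of $s_0$. Each bit of $s_0$ has its own random string, which is shared by all columns.

For all $q\le n$, an alphabet with $\ln k=n^{o(1)}$ is large enough for two disjoint copies of these values. Fix such a $k$, and take $q=\lfloor n^{1-\gamma}/(16d\ln k)\rfloor$. There are then at least $n/2$ label columns.

Identify a tuple $(i_1,\dots,i_d)$ with the set of columns $\{(l,i_l):l\in[d]\}$. If $P\in F$, then $X_P$ determines $s$, and hence every label.

For any other set $P$ of at most $d$ columns, the non-label columns of $P$ are independent of $s$. Indeed, either $P$ omits some party $l$, in which case $s_l$ masks $s$, or $P$ is a tuple outside $F$, in which case $s_0$ masks $s$. By $(d+1)$-wise independence, each label $j\notin P$ is then independent of $X_P$.

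Draw $M=n^2k^d$ independent rows. By (F3), $\mathbb E\,C(j\mid P)\ge M\ln2-k^d$ for each such pair $(j,P)$. By McDiarmid's inequality and a union bound, some outcome $T_F$ has $C(j\mid P)\ge M/2$ for all of them.

Now let Alice and Bob hold sets $F_A,F_B\subseteq[q]^d$. Deciding whether these sets intersect requires $\Omega(q^d)$ bits of communication [17]. The players stream $T_{F_A}$ and $T_{F_B}$, using disjoint alphabets in the non-label columns.

Suppose that the sets intersect. Giving all labels a common element of the sets as their parent set shows that $\mathrm{OPT}\le2Mdq\ln k$. An $n^\gamma$-approximate network therefore costs at most $Mn/8$. By (F1), each label whose parent set is not in $F_A\cap F_B$ costs at least $M/2$. So there are at most $n/4$ such labels, which is at most half of all labels.

Bob sends the parent sets of ten random labels. The players declare an intersection if one of these lies in both sets. They never do so for disjoint sets, and they do so with probability at least $\frac23(1-2^{-10})$ otherwise. Hence $2p$ times the space of the algorithm is at least $\Omega(q^d)-O(\log n)=n^{(1-\gamma)d-o(1)}$. ∎
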